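# Near-Optimal Auto-Bidding in Truthful Auctions via Retraining a Misspecified Response Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A response model for auto-bidding is fitted to the logs of one pacing controller and then drives the next. The logs hold one multiplier per tick, chosen in reaction to the market, so they do not identify the response curves. We show that identification is unnecessary. We consider truthful auctions in an exogenous market with arbitrary dependence over time, with penalties on budget and cost-per-acquisition violations. Our model is affine in the dual prices, with a fixed slope and a learned intercept.

For Lipschitz cost curves and short ticks, we prove two facts about a smoothed score. One refit improves any logging policy that bids in the operating range, up to regression error. The excess loss of a clipped model on its own logs is equivalent to its optimality gap, with constants independent of the horizon. Even without the Lipschitz assumption, retraining comes within $\delta$ of the optimal online policy in $O(\delta^{-2})$ rounds, provided that regression errors and tick lengths are polynomially small in $\delta$. No exploration, coverage condition or simulator is used.

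The shape of the model is essential. Under a budget, self-consistent models $a-b\,\phi(1/\alpha)$ of the response to the multiplier $\alpha$ are optimal in every market if and only if $\phi$ is affine. The true mean curves, by contrast, can earn an arbitrarily small fraction of the optimum.

## 1 Introduction

An auto-bidder scales estimated impression values by a multiplier $\alpha$. It adjusts $\alpha$ during a campaign to meet a budget and a cost-per-acquisition (CPA) target. Early traffic carries information about later traffic, so the best multiplier depends on the whole history.

Yang, Zuo and Kim [1] approach this problem through supervised learning. Their Generative Response Model (GRM) predicts the cost and value of the remaining horizon as functions of $\alpha$, and a controller finds the root of each constraint equation. Training uses *future sampling*: the curve issued at tick $t$ is fitted to the multipliers and outcomes logged at random later ticks. They report that lower validation loss goes with a higher score.

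Their analysis leaves two questions open. First, the violation bound assumes curves that are accurate at every $\alpha$, although the logs are confounded by the controller that produced them. They raise this concern and appeal to the diversity of production logs. Second, nothing links the training loss to the value of the best online policy. Accurate curves would not supply that link, since re-solving with exact mean curves can be far from optimal under dependent arrivals [2, 3].

We analyze the loop of fitting and redeploying directly. The starting point is that future sampling does not estimate a causal curve. Suppose that the cost model is $a_t-\beta/\alpha$ and that the logged campaigns spend their budgets exactly. Fitting $a_t$ and solving the budget equation gives
$$
\frac1{\alpha_t^{\rm new}}=\mathbb E_t\Big[\text{average logged }\tfrac1{\alpha_k}\text{ over }k\ge t\Big]+\frac{\text{spend so far in excess of the logging policy}}{\beta\cdot\text{time left}}.
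$$
The first term pushes $1/\alpha_t$ toward a martingale, which is the optimality condition for online bidding. The second corrects for the unknown slope of the market. We prove that, when $\beta$ does not exceed the true slope, the two together act as a minorize–maximize step on the space of all online policies. A small accounting adjustment removes the condition on the slope.

**Contributions.** We give a variant of the GRM pipeline and analyze it for truthful auctions in exogenous markets, with any dependence over time.

- For Lipschitz curves and short ticks, retraining improves a smoothed score, up to regression error, even from deterministic logs (Theorem 1).
- Under the same conditions, excess loss on a policy's own logs bounds its optimality gap from above and from below (Theorem 2).
- With accurate regressions and short ticks, retraining approaches the optimal online policy at a rate independent of the horizon, even for discontinuous curves (Theorem 3).
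- Under a budget, the curve family determines which objective a fixed point maximizes. Among families $a-b\,\phi(1/\alpha)$, only affine $\phi$ always maximizes value (Theorem 4).

The guarantees concern our variant, and not the log-sigmoid model with min-pacing tested in [1]. Constraints are handled by penalties, and regression accuracy is a hypothesis.

## 2 Problem Setup

**Tick-level formulation.** A campaign has ticks $t=1,\dots,T$ of deterministic lengths $w_t>0$, with $\sum_t w_t=1$ and $w_{\max}=\max_t w_t$. We index bids by the threshold $r=1/\alpha\in[0,\infty]$. Tick $t$ costs $w_tC_t(r)$ and yields value $w_tV_t(r)$, and $r=\infty$ abstains. The curves are random and include the traffic volume. Different campaigns are independent copies of the same market.

**Information structure.** Let $(\mathcal F_t)$ be the market filtration, with $\mathcal F_0$ trivial and $\mathcal F_{T+1}=\mathcal F_T$. Write $\mathbb E_t$ for conditional expectation. A policy is an adapted sequence of thresholds. For a vector process $u$, put $\|u\|^2=\mathbb E\sum_{t\le T}w_t|u_t|^2$, where $|\cdot|$ is the Euclidean norm.

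**Structural assumptions.** Two conditions hold throughout.

- **(S1) Truthfulness.** $V_t(r)-rC_t(r)\ge V_t(r')-rC_t(r')$ for all finite $r$ and all $r'$.
- **(S2) Exogeneity.** The curves $C_t,V_t$ take values in $[0,1]$, are $\mathcal F_t$-measurable, and do not depend on the bidder's earlier actions.

Second-price and VCG auctions satisfy (S1). We assume no independence, stationarity or Markov structure within a campaign.

**Objective.** With a budget $B$ alone, let $d=1$, $x_t=C_t$ and $b=B$. With a CPA target $\tau$ as well, let $d=2$, $x_t=(C_t,\,C_t-\tau V_t)$ and $b=(B,0)$. For a penalty rate $Q>0$, define
$$
\mathrm{Score}(\pi)=\mathbb E\Big[\sum_t w_tV_t-Q\sum_{i=1}^d\Big(\sum_tw_tx_{t}^{(i)}-b^{(i)}\Big)^+\Big].
$$
Let $\mathrm{OPT}$ be the supremum over all policies, and let $\mathrm{Reg}(\pi)=\mathrm{OPT}-\mathrm{Score}(\pi)$. The benchmark knows the law of the market and sees every curve up to the current tick.

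If $\mathrm{Reg}(\pi)\le\delta$, then the expected value of $\pi$ is at least that of any almost surely feasible policy, minus $\delta$. Its expected violation is at most $(1+\delta)/Q$, because $\mathrm{OPT}\ge0$.

**Prices.** Let $P=[0,Q]^d$, and let $\Pi$ be the projection onto $P$. A price $p\in P$ is executed through the threshold $r(p)=p$ if $d=1$. If $d=2$, it is executed through
$$
r(\lambda,\mu)=\frac{\lambda+\mu}{1+\tau\mu},
$$
which is the bidding formula of [4]. Write $v_t(p)$ and $x_t(p)$ for the resulting value and consumption. Since $V-\lambda C-\mu(C-\tau V)=(1+\tau\mu)(V-r(\lambda,\mu)C)$, assumption (S1) gives
$$
v_t(p)-p\cdot x_t(p)\ \ge\ V_t-p\cdot x_t\quad\text{for the outcome }(V_t,x_t)\text{ of every threshold.}\tag{1}
$$
A *price policy* is an adapted process $p_t\in P$. Every policy with multipliers at least $1/Q$ is a price policy, with $\lambda_t=1/\alpha_t$ and $\mu_t=0$.

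## 3 A Price-Affine Response Model

The model has a slope $\beta>0$, a rebate rate $\nu\in[0,\beta]$ and a closing weight $\kappa\in(0,1]$. The default is $\nu=\beta$ and $\kappa=1$. Put $w_{T+1}=\kappa$ and $W_t=\sum_{k=t}^{T+1}w_k$.

### 3.1 The ledger and its closing entry

**Booked outcomes.** The controller books
$$
\tilde x_t(p)=x_t(p)-\nu p,\qquad \tilde v_t(p)=v_t(p)-\tfrac\nu2|p|^2 .
$$
It keeps a ledger with $b_1=b$ and $b_{t+1}=b_t-w_t\tilde x_t(p_t)$. The rebate $\nu p$ makes booked consumption respond to prices even where the market does not.

**Closing entry.** When a campaign ends, we append one row to its log:
$$
\tilde x_{T+1}=\frac{b_{T+1}}{\kappa},\qquad p_{T+1}=\Pi\Big(-\frac{b_{T+1}}{\beta\kappa}\Big).
$$
Thus leftover slack is recorded at price zero, and a large overshoot at price $Q$. Every log now balances, in the sense that $\sum_{k=t}^{T+1}w_k\tilde x_k=b_t$.

**Smoothed score.** The closing price attains the minimum, at $\ell=b_{T+1}$, in
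$$
U(\ell)=\min_{p\in P}\Big\{p\cdot\ell+\frac{\beta\kappa}2|p|^2\Big\}.
$$
Define
$$
J(\pi)=\mathbb E\Big[\sum_{t\le T}w_t\tilde v_t(p_t)+U(b_{T+1})\Big],\qquad \theta=(\nu+\beta\kappa)\,dQ^2 .
$$
Then $|J-\mathrm{Score}|\le\theta/2$ (Lemma A.2). Let $\mathrm{Gap}(\pi)=\sup J-J(\pi)$, where the supremum is over price policies.

### 3.2 Training with future sampling

**Parametric family.** At tick $t$, the model predicts that price $p$ leads to average booked consumption
$$
\hat a_t-\beta p
$$
over the remaining horizon. Only the intercept $\hat a_t\in\mathbb R^d$ is learned. It may be any square-integrable adapted process. The true curves need not resemble this family.

**Training loss.** On the logs of $\pi$, the loss is
$$
\mathcal L_\pi(\hat a)=\mathbb E\sum_{t=1}^Tw_t\sum_{k=t}^{T+1}\frac{w_k}{W_t}\,\big|\hat a_t-\beta p_k-\tilde x_k\big|^2 .
$$
Its labels are the executed prices and the tick totals. Because the log balances, the minimizer is
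$$
a^\pi_t=\frac{b_t}{W_t}+\beta\bar p_t,\qquad \bar p_t=\mathbb E_t\sum_{k=t}^{T+1}\frac{w_k}{W_t}p_k .\tag{2}
$$
The *excess loss* of $\hat a$ is $\mathcal L_\pi(\hat a)-\mathcal L_\pi(a^\pi)=\|\hat a-a^\pi\|^2$.

**Inputs.** The forecaster reads market features only. The remaining budget enters through the controller and is not a model input. Hence $\hat a$ is the same process in training and in deployment. Its excess loss is that of an ordinary regression, including approximation error and any part of $\mathcal F_t$ that the features miss.

The forecaster need not see the current tick. Using $\mathcal F_{t-1}$ in place of $\mathcal F_t$ adds at most $\beta^2dQ^2w_{\max}/\kappa^2$ to the excess loss (Appendix A.5).

## 4 Analytic Control on Fitted Responses

Let $b'_t$ be the ledger of the deployed controller. It solves $W_t(\hat a_t-\beta p)=b_t'$, which is one scalar equation per constraint, and clips the roots:
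$$
p'_t=\Pi\Big(\frac{\hat a_t-b'_t/W_t}{\beta}\Big).\tag{3}
$$
It then bids with multiplier $1/r(p'_t)$. The two constraints are combined through $r(\cdot)$, where [1] takes a minimum.

> **Algorithm 1: Retraining.** Start from any price policy $\pi_0$. For $n=0,1,\dots$:
> 1. Collect logs of $\pi_n$ and append their closing entries.
> 2. Fit $\hat a$ to the loss $\mathcal L_{\pi_n}$.
> 3. Let $\pi_{n+1}$ be the controller (3) driven by $\hat a$.

**Own-log loss.** Every price policy $\pi$ is the controller (3) for the forecast $\beta p_t+b_t/W_t$. By (2), the excess loss of this forecast on the logs of $\pi$ is
$$
\mathcal E(\pi)=\beta^2\|p-\bar p\|^2 .
$$
If $\pi$ is driven by a model whose roots are never clipped, then $\mathcal E(\pi)$ is exactly that model's excess loss on its own logs. Clipping can only lower the loss, since $\bar p_t\in P$.

## 5 Theoretical Analysis

We show in turn that retraining improves the policy (§5.1), that own-log loss measures the optimality gap (§5.2), that the loop converges (§5.3), and that other curve families fail (§5.4). Full proofs of Theorems 1–3 are in the appendix.

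### 5.1 Retraining improves the logging policy

Let
$$
G_t(q,p)=\big[\tilde v_t(q)-q\cdot\tilde x_t(q)\big]-\big[\tilde v_t(p)-q\cdot\tilde x_t(p)\big]
$$
be the loss from posting $p$ when consumption is worth $q$. By (1), $G_t(q,p)\ge\frac\nu2|q-p|^2$. Put $z_t(p)=\tilde x_t(p)+\beta p$.

**Assumptions.** For some $L>0$, with $\Lambda=L+\beta$:

- **(A1)** $G_t(q,p)\ge\frac\beta2|q-p|^2+\frac1{2L}|z_t(q)-z_t(p)|^2$ for all $t$ and all $p,q\in P$.
- **(A2)** $w_{\max}\le\beta\kappa/(2\Lambda)$.

Suppose that every $C_t$ is $L_0$-Lipschitz in $r$. Appendix A.5 shows that (A1) then holds in each of two cases.

1. The rebate is $\nu=\beta$. Here $\beta$ is arbitrary, and $L=(2+\tau^2Q^2)L_0$, with $\tau=0$ if $d=1$.
2. There is only a budget, $\nu=0$, and each $C_t$ decreases at rate at least $\beta$ on $[0,Q]$. Here $L=L_0$.

Assumption (A2) asks the controller to re-solve often enough.

**Theorem 1 (Policy improvement).** *Assume (A1)–(A2). Let $\pi$ be any price policy, let $\hat a$ have excess loss $\varepsilon$ on its logs, and let $\pi'$ be the controller (3). Then*
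$$
J(\pi')\ \ge\ J(\pi)+\frac{\mathcal E(\pi)}{2\beta}-\frac{\Lambda}{\beta^2}\,\varepsilon .
$$

*Proof sketch.* Picture a market whose curves have slope exactly $-\beta$ and pass through the logged points. In it, the cost of having consumed $y$ more than the logging policy by tick $t$ is controlled by
$$
\max_{p\in P}\Big\{p\cdot y-\frac{\beta W_t}2|p-\bar p_t|^2\Big\}.
$$
With an exact fit, the controller posts the maximizing price. By (A1), the real market offers at least as much surplus at every price as the pictured one. Using this quantity as a potential and telescoping gives the claim.

The logging policy may be deterministic, and $\pi'$ may use multipliers that never occur in the logs. With exact regressions, $J$ never decreases along Algorithm 1. The score therefore never falls more than $\theta$ below any earlier score.

### 5.2 Own-log loss is equivalent to the optimality gap

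Call a price policy *tight* if its closing price is almost surely not clipped, that is, if $b_{T+1}=-\beta\kappa p_{T+1}$. For a budget alone with $\nu=0$, this says that total spend lies in $[B,\,B+\beta\kappa Q]$.

**Theorem 2 (Loss–gap equivalence).** *Assume (A1)–(A2), and let $K=2\Lambda/(\beta\kappa)$. Every price policy satisfies*
$$
\frac{1}{2\beta}\,\mathcal E(\pi)\ \le\ \mathrm{Gap}(\pi)\ \le\ \frac{3K}{4\beta}\,\mathcal E(\pi),\qquad |\mathrm{Gap}(\pi)-\mathrm{Reg}(\pi)|\le\theta .
$$
*If $\pi$ and some maximizer of $J$ are tight, one may take $K=\Lambda/\beta$.*

*Proof sketch.* The lower bound is Theorem 1 with $\varepsilon=0$. For the upper bound, a pathwise identity turns the residual $p-\bar p$ into a martingale that is about equally close to the logged prices. Martingale prices give dual bounds on all online policies.

Neither constant depends on $T$ or on the dependence structure of the market. In the tight case, the ratio of the two constants also stays bounded as the smoothing $\kappa$ tends to zero, with ticks shrinking as (A2) requires. Tightness is a hypothesis here, like the existence of roots in [1].

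### 5.3 Convergence to the optimal online policy

**Theorem 3 (Convergence).** *Run Algorithm 1 from any price policy, and suppose that every fit has excess loss at most $\varepsilon$.*

*(a) Under (A1)–(A2), with $K=2\Lambda/(\beta\kappa)$,*
$$
\mathrm{Gap}(\pi_n)\le\Big(1-\frac1K\Big)^n\frac{\Lambda dQ^2}{2}+\frac{K\Lambda}{\beta^2}\,\varepsilon,\qquad \mathrm{Reg}(\pi_n)\le \mathrm{Gap}(\pi_n)+\frac\theta2 .
$$
*If the iterates and some maximizer of $J$ are tight, one may take $K=\Lambda/\beta$.*

*(b) Assume only (S1)–(S2), and take $\nu=\beta$ and $\kappa=1$. Put $\Gamma=2+\tau+\beta Q\sqrt d$ and $\zeta=(\Gamma\sqrt\varepsilon+2\Gamma^2w_{\max})/\beta$. Then, for $n\ge1$,*
$$
\mathrm{Reg}(\pi_n)\le \beta dQ^2+\frac{4\Gamma^2}{\beta n}+2\Gamma\sqrt{\zeta/\beta}+\zeta .
$$

*Proof sketch.* The same residual bounds the improvement from below and the gap from above. This gives a linear recursion in (a) and a quadratic one in (b).

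Fix $Q$ and $\tau$, and take $\nu=\beta=\delta$ and $\kappa=1$. Each row below gives regret $O(\delta)$.

| Market | Rounds | Tick length | Excess loss per fit |
|---|---|---|---|
| Lipschitz cost curves, $L_0$ fixed | $O(\delta^{-1}\log\delta^{-1})$ | $\le\delta/(2\Lambda)$ | $\le\delta^4$ |
| Any market with (S1)–(S2) | $O(\delta^{-2})$ | $\le\delta^4$ | $\le\delta^8$ |

We do not claim that these exponents are optimal. The bounds are polynomial in $Q$. Taking $Q=1/\delta$ therefore gives value within $O(\delta)$ of the best feasible online policy, and expected violation $O(\delta)$, with all requirements still polynomial in $\delta$.

**Remark on inexact truthfulness.** Take $d=1$ and $\nu=0$. Suppose that posting $p$ produces the outcome that a market satisfying our assumptions would give at an adapted effective price $\psi_t(p)\in P$, where $|\psi_t(p)-p|\le s$. Then Theorem 3(a) holds with $\varepsilon$ replaced by $(\sqrt\varepsilon+2\beta s)^2$ (Appendix A.4). The loss is quadratic in the distortion of marginal efficiency, as in the dispersion bound of [1].

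### 5.4 The curve family selects the objective

We now consider a hard budget, with no rebate and no closing entry, so that $\nu=\kappa=0$. Let $\phi$ be continuous and strictly increasing on $I=[\underline r,Q]$, where $0\le\underline r<Q$. The cost model is $\hat a_t-\beta_t\phi(r)$. The slope $\beta_t>0$ is any adapted process and may itself be fitted.

A policy with thresholds in $I$ is *$\phi$-self-consistent* if some such model meets two conditions at every tick. The threshold solves the budget equation, and the intercept is the least-squares fit to the policy's own logs:
$$
W_t\big(\hat a_t-\beta_t\phi(r_t)\big)=b_t,\qquad
W_t\hat a_t=\mathbb E_t\sum_{k=t}^Tw_kC_k(r_k)+\beta_t\,\mathbb E_t\sum_{k=t}^Tw_k\phi(r_k).
$$

**Theorem 4 (Fixed points).**

*(a) A policy with thresholds in $I$ is $\phi$-self-consistent if and only if it spends exactly $B$ almost surely and $\phi(r_t)$ is a martingale.*

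*(b) Suppose that $C_t(r)=\int_r^Qc_t(u)\,du$ and $V_t(r)=\int_r^Qu\,c_t(u)\,du$, with $c_t\ge0$. Among policies with thresholds in $I$ that spend exactly $B$, a $\phi$-self-consistent policy maximizes*
$$
\mathbb E\sum_tw_t\int_{r_t}^Q\phi(u)\,c_t(u)\,du .
$$

*(c) All $\phi$-self-consistent policies, in all markets, maximize expected value under the hard budget if and only if $\phi$ is affine.*

*Proof.* (a) Eliminating $\hat a_t$ shows that self-consistency is equivalent to
$$
b_t-\mathbb E_t\sum_{k\ge t}w_kC_k(r_k)=\beta_t\,\mathbb E_t\sum_{k\ge t}w_k\big(\phi(r_k)-\phi(r_t)\big)\quad\text{for all }t.
$$
At $t=T$ the right side vanishes, so the budget is spent exactly. The left side then vanishes for every $t$, and so $W_t\phi(r_t)=\mathbb E_t\sum_{k\ge t}w_k\phi(r_k)$. Subtracting the conditional expectation of this identity at $t+1$ gives $\phi(r_t)=\mathbb E_t\phi(r_{t+1})$. Conversely, the two stated properties make both sides zero.

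(b) For a competing policy $r'$, put $\Delta_t=C_t(r'_t)-C_t(r_t)$. Since $\phi$ increases, $\int_{r'_t}^{r_t}\phi\,c_t\le\phi(r_t)\Delta_t$. The martingale property gives
$$
\mathbb E\sum_tw_t\phi(r_t)\Delta_t=\mathbb E\Big[\phi(r_T)\sum_tw_t\Delta_t\Big]=0.
$$

(c) If $\phi$ is affine, then $r_t$ is a nonnegative martingale. By (S1), a budget-feasible competitor gains at most $\mathbb E\sum_tw_tr_t\Delta_t=\mathbb E[r_T\sum_tw_t\Delta_t]\le0$.

Otherwise there are interior points $u_-<u_0<u_+$ of $I$ and $\eta\in(0,1)$ with
$$
\phi(u_0)=\eta\phi(u_+)+(1-\eta)\phi(u_-),\qquad u_0\ne\eta u_++(1-\eta)u_- .
$$
Take two equal ticks. Let $r_1=u_0$, and let $r_2$ be $u_+$ with probability $\eta$ and $u_-$ otherwise, revealed at tick 2. Use the constant densities $c_t=B/(Q-r_t)$, with $B$ small enough for (S2). By (a), the policy $(r_1,r_2)$ is self-consistent. Moving spend $s$ from tick 2 to tick 1 changes expected value by $s(u_0-\mathbb Er_2)+O(s^2)$. This is positive for small $s$ of the appropriate sign. ∎

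Thus a model that is affine in $\log\alpha$ maximizes the spend-weighted logarithm of value per cost. In a deterministic market all families agree, because a martingale is then constant. They differ only under uncertainty.

Perfect causal knowledge is no remedy. The following example is of a known type [2, 3], and we include it for contrast.

**Proposition 5 (True curves can fail).** *For every $\eta\in(0,1)$ and every even number of equal ticks, there is a market with 4-Lipschitz cost curves in which receding-horizon budget pacing on the exact conditional-mean aggregate curve earns at most $4\eta$ times the optimal value.*

*Proof.* Let $B=\eta/4$. In the first half of the campaign, $c_t=4$ on $[\frac14,\frac12]$ and is zero elsewhere. With probability $\eta$, revealed after the first half, the second half has $c_t=2$ on $[\frac12,1]$. Otherwise it is empty.

During the first half, expected remaining cost at $r\in[\frac12,1]$ is $\eta(1-r)$. The controller therefore chooses $r=\frac34$ and buys nothing. Its expected value is at most $\eta B$. Spending the budget in the first half earns at least $B/4$. ∎

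## 6 Related Work

**Response modeling and pacing.** The horizon-aggregate target, future sampling and root-finding control come from [1]. Plan-following methods attain $\tilde O(\sqrt T)$ regret, plus a forecast-error term, for independent non-stationary arrivals [5, 6]. Under general dependence their fluid and hindsight benchmarks can exceed the value of every online policy by a constant fraction [2]. We therefore compare with the online optimum.

**Allocation under general dependence.** Cetin, Chen and Goldberg [2] approximate the optimal online policy at a cost independent of the horizon. They use a conditional simulator and a number of calls exponential in $\mathrm{poly}(1/\delta)$. Hindsight learning [7] replays fully observed traces through known dynamics and incurs a hindsight bias. Algorithm 1 never evaluates an action that was not played. In exchange it assumes accurate regressions, which [2] does not need.

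**Reinforcement learning and retraining.** Guarantees for offline reinforcement learning typically require the logs to cover the comparison policy [8, 9]. Here truthfulness takes the place of coverage, because each logged multiplier reveals a marginal value per cost. Repeated retraining converges under weak feedback, but to a stable point that need not be optimal [10]. In revenue management it can spiral downward [11]. On the positive side, misspecified linear models suffice for dynamic pricing with price experiments [12]. Heymann and Sakhi [13] show that plug-in iteration converges without explicit exploration in a second-price model with dynamic values.

**Optimization with wrong models.** Modifier adaptation corrects an inaccurate model by measured gradients [14]. Learning MPC improves from one run to the next when the dynamics are known [15], and a suitably tuned MPC scheme can be optimal despite a wrong model [16]. Our improvement argument follows the minorize–maximize principle [17]. What is new, to our knowledge, is that one horizon-aggregate regression and a feedback root solve carry out such a step over all adapted policies in an unknown market.

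**Martingale prices.** That optimal bid prices are martingales is known [18]. Averaging expected future quantities over the remaining horizon is familiar from the permanent-income model [19]. Iterated regression on Euler equations [20] and accuracy bounds from Euler residuals [21] are the closest precedents for Theorem 2. Both work with a known model.

## 7 Conclusion

In truthful auctions and exogenous markets, a response model can be wrong about counterfactual multipliers and still lead to near-optimal bidding. It suffices that the model be affine in the dual prices, that the controller re-solve often, and that the model be refitted accurately to its own balanced logs. For Lipschitz curves, each exact refit improves the smoothed score, and own-log loss measures the remaining gap. We have not tested the method empirically. Optimal rates, almost-sure CPA feasibility and markets that react to the bidder remain open.

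## Appendix A: Full Proofs

For a price policy $\pi$, put
$$
R_t=p_t-\bar p_t,\qquad u_t=\mathbb E_t\bar p_{t+1},\qquad \rho^2=\mathbb E\sum_{t=1}^T\frac{w_tW_t}{W_{t+1}}|R_t|^2 .
$$
Note that $R_{T+1}=0$. From $W_t\bar p_t=w_tp_t+W_{t+1}u_t$ we get
$$
\bar p_t-u_t=\frac{w_t}{W_{t+1}}R_t .\tag{4}
$$
We always have $\rho^2\ge\mathcal E(\pi)/\beta^2$. Under (A2), $w_t\le W_{t+1}/2$, so also $\rho^2\le\frac32\mathcal E(\pi)/\beta^2$.

The definition of $G_t$ gives
$$
G_t(q,p)+G_t(p,q)=(p-q)\cdot\big(\tilde x_t(q)-\tilde x_t(p)\big).\tag{5}
$$
Under (A1),
$$
\frac{|\tilde x_t(q)-\tilde x_t(p)|^2}{2\Lambda}\ \le\ G_t(q,p)\ \le\ \frac\Lambda2|q-p|^2 .\tag{6}
$$
To see this, write $\Delta=\tilde x_t(q)-\tilde x_t(p)=z_t(q)-z_t(p)-\beta(q-p)$. Cauchy–Schwarz gives
$$
|\Delta|^2\le\Lambda\Big(\frac{|z_t(q)-z_t(p)|^2}{L}+\beta|q-p|^2\Big),
$$
which with (A1) is the left inequality. Applying it to $G_t(p,q)$ in (5) gives $G_t(q,p)\le|q-p||\Delta|-|\Delta|^2/(2\Lambda)\le\frac\Lambda2|q-p|^2$.

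### A.1 A comparison inequality

**Lemma A.1.** *Let $\pi,\pi'$ be any two price policies. Put*
$$
y_t=b_t-b_t',\qquad q_t=\Pi\Big(\bar p_t+\frac{y_t}{\beta W_t}\Big),\qquad \Delta_t=\tilde x_t(p'_t)-\tilde x_t(p_t),\qquad \xi_t=\Delta_t+\beta(q_t-p_t).
$$
*Then*
$$
J(\pi')-J(\pi)\ge\frac\beta2\rho^2+\mathbb E\sum_{t=1}^Tw_t\Big[G_t(q_t,p_t)-\frac\beta2|q_t-p_t|^2-G_t(q_t,p'_t)-\frac{w_t|\xi_t|^2}{2\beta W_{t+1}}\Big].
$$

*Proof.* Define
$$
F_t(y,u)=\max_{p\in P}\Big\{p\cdot y-\frac{\beta W_t}2|p-u|^2\Big\},\qquad \Phi_t=F_t(y_t,\bar p_t).
$$
The maximizer in $\Phi_t$ is $q_t$. We have $\Phi_1=0$, because $y_1=0$ and $\bar p_1\in P$.

*Step 1 (closing entry).* The closing price minimizes a $\beta\kappa$-strongly convex function over $P$. Hence, for $p\in P$,
$$
p\cdot b_{T+1}+\frac{\beta\kappa}2|p|^2\ge U(b_{T+1})+\frac{\beta\kappa}2|p-p_{T+1}|^2 .
$$
Subtract $p\cdot y_{T+1}$ and minimize over $p$. This gives $U(b'_{T+1})\ge U(b_{T+1})-\Phi_{T+1}$.

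*Step 2 (new information).* The map $u\mapsto F_{t+1}(y,u)$ is concave, being a partial maximum of a jointly concave function over a convex set. Also $y_{t+1}=y_t+w_t\Delta_t$ is $\mathcal F_t$-measurable. Jensen's inequality gives $\mathbb E_t\Phi_{t+1}\le F_{t+1}(y_{t+1},u_t)$.

*Step 3 (one tick).* By (4), for every $p$,
$$
W_{t+1}|p-u_t|^2+w_t|p-p_t|^2=W_t|p-\bar p_t|^2+\frac{w_tW_t}{W_{t+1}}|R_t|^2 .
$$
So the function maximized in $F_{t+1}(y_{t+1},u_t)$ equals
$$
\Big[p\cdot y_t-\frac{\beta W_t}2|p-\bar p_t|^2\Big]+w_t\Big[p\cdot\Delta_t+\frac\beta2|p-p_t|^2\Big]-\frac\beta2\frac{w_tW_t}{W_{t+1}}|R_t|^2 .
$$
Write $p=q_t+h\in P$. By strong concavity, the first bracket is at most $\Phi_t-\frac{\beta W_t}2|h|^2$. The second bracket equals
$$
q_t\cdot\Delta_t+\frac\beta2|q_t-p_t|^2+h\cdot\xi_t+\frac\beta2|h|^2.
$$
The terms in $h$ add up to $w_th\cdot\xi_t-\frac{\beta W_{t+1}}2|h|^2$. Maximizing over all $h$ and using Step 2,
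$$
\mathbb E_t\Phi_{t+1}\le\Phi_t+w_t\Big[q_t\cdot\Delta_t+\frac\beta2|q_t-p_t|^2+\frac{w_t|\xi_t|^2}{2\beta W_{t+1}}\Big]-\frac\beta2\frac{w_tW_t}{W_{t+1}}|R_t|^2 .
$$

*Step 4 (telescoping).* By Step 1,
$$
J(\pi')-J(\pi)\ge\mathbb E\sum_{t\le T}w_t\big[\tilde v_t(p'_t)-\tilde v_t(p_t)\big]-\mathbb E\Phi_{T+1}.
$$
The definition of $G_t$ gives
$$
\tilde v_t(p'_t)-\tilde v_t(p_t)=q_t\cdot\Delta_t+G_t(q_t,p_t)-G_t(q_t,p'_t).
$$
Bound $\mathbb E\Phi_{T+1}$ by summing Step 3. The terms $q_t\cdot\Delta_t$ cancel, and the claim follows. ∎

### A.2 Proof of Theorem 1 (Policy Improvement)

Let $e=\hat a-a^\pi$. By (2) and (3),
$$
p'_t=\Pi\Big(\bar p_t+\frac{y_t}{\beta W_t}+\frac{e_t}\beta\Big),\qquad\text{so}\qquad |p'_t-q_t|\le\frac{|e_t|}\beta .\tag{7}
$$
We also have
$$
\xi_t=\big[z_t(q_t)-z_t(p_t)\big]+\big[\tilde x_t(p'_t)-\tilde x_t(q_t)\big].\tag{8}
$$
Assumption (A2) and $W_{t+1}\ge\kappa$ give $w_t/(2\beta W_{t+1})\le1/(4\Lambda)$. By (8), (A1) and (6),
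$$
\frac{w_t|\xi_t|^2}{2\beta W_{t+1}}\le\frac{|z_t(q_t)-z_t(p_t)|^2+|\tilde x_t(p'_t)-\tilde x_t(q_t)|^2}{2\Lambda}\le G_t(q_t,p_t)-\frac\beta2|q_t-p_t|^2+G_t(q_t,p'_t).
$$
The bracket in Lemma A.1 is therefore at least $-2G_t(q_t,p_t')\ge-\Lambda|p'_t-q_t|^2$. With (7),
$$
J(\pi')-J(\pi)\ge\frac\beta2\rho^2-\frac\Lambda{\beta^2}\varepsilon .\tag{9}
$$
Since $\rho^2\ge\mathcal E(\pi)/\beta^2$, the theorem follows. ∎

### A.3 Proof of Theorem 2 (Loss–Gap Equivalence)

For an $\mathcal F_T$-measurable $M\in P$, put $M_t=\mathbb E_tM$ and
$$
\mathcal D(M)=\mathbb E\Big[M\cdot b+\frac{\beta\kappa}2|M|^2+\sum_{t\le T}w_t\big(\tilde v_t(M_t)-M_t\cdot\tilde x_t(M_t)\big)\Big].
$$
Let $\mathcal D^\star=\inf_M\mathcal D(M)$ and $g(\pi)=\mathcal D^\star-J(\pi)$. The next two lemmas need only (S1)–(S2).

**Lemma A.2.** *We have $\mathrm{OPT}\le\mathcal D^\star$. Every price policy satisfies $|J(\pi)-\mathrm{Score}(\pi)|\le\theta/2$ and*
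$$
0\le g(\pi)\le\mathbb E\sum_{t\le T}w_t\,G_t(\mathbb E_tp_{T+1},\,p_t).
$$
*In particular, $\mathrm{Reg}(\pi)\le g(\pi)+\theta/2$.*

*Proof.* Write $X=\sum_tw_tx_t$. For any policy and any $M$,
$$
\mathrm{Score}=\mathbb E\Big[\sum_tw_tV_t+\min_{p\in P}p\cdot(b-X)\Big]\le\mathbb E\Big[M\cdot b+\sum_tw_t(V_t-M_t\cdot x_t)\Big].
$$
This is at most $\mathcal D(M)$, by (1) and the identity $\tilde v_t(p)-p\cdot\tilde x_t(p)=v_t(p)-p\cdot x_t(p)+\frac\nu2|p|^2$.

For a price policy,
$$
J=\mathbb E\Big[\sum_tw_tv_t+\min_{p\in P}\Big\{p\cdot(b-X)+\nu\sum_tw_t\big(p\cdot p_t-\tfrac12|p_t|^2\big)+\frac{\beta\kappa}2|p|^2\Big\}\Big].
$$
The last two terms in the braces have a sum in $[-\theta/2,\theta/2]$, since $p\cdot p_t\ge0$ and $p\cdot p_t-\frac12|p_t|^2\le\frac12|p|^2$. So $|J-\mathrm{Score}|\le\theta/2$.

Finally, $U(b_{T+1})\le M\cdot b_{T+1}+\frac{\beta\kappa}2|M|^2$ gives
$$
J(\pi)\le\mathcal D(M)-\mathbb E\sum_tw_tG_t(M_t,p_t),
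$$
with equality for $M=p_{T+1}$. Since $G_t\ge0$, both bounds on $g$ follow. ∎

**Lemma A.3.** *There is a martingale $N$ with $\mathbb E\sum_{t=1}^{T+1}w_t|N_t-p_t|^2=\rho^2$. Moreover, $M_t=\mathbb E_tp_{T+1}$ satisfies $\|M-p\|^2\le2\rho^2/\kappa$.*

*Proof.* Put $A_t=\sum_{k<t}(w_k/W_{k+1})R_k$ and $N_t=\bar p_t+A_t$. By (4), $N$ is a martingale, and $N_t-p_t=A_t-R_t$. Expanding the squares gives a weighted form of Helmert's identity:
$$
W_{t+1}|A_{t+1}|^2+w_t|A_t-R_t|^2=W_t|A_t|^2+\frac{w_tW_t}{W_{t+1}}|R_t|^2 .
$$
Sum over $t\le T$, using $A_1=0$ and $A_{T+1}=N_{T+1}-p_{T+1}$. This proves the first claim.

Let $s^2=\mathbb E|N_{T+1}-p_{T+1}|^2$. Since $N_t-M_t=\mathbb E_t(N_{T+1}-p_{T+1})$, we have $\|N-M\|\le s$. By Cauchy–Schwarz and $\kappa\le1$,
$$
\|M-p\|^2\le(\|N-p\|+s)^2\le\Big(1+\frac1\kappa\Big)\big(\|N-p\|^2+\kappa s^2\big)\le\frac{2\rho^2}\kappa .\qquad∎
$$

*The general case.* Assume (A1)–(A2). The two lemmas and (6) give
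$$
g(\pi)\le\frac\Lambda\kappa\rho^2=K\cdot\frac\beta2\rho^2 .\tag{10}
$$
By (9), an exact refit multiplies $g$ by at most $1-1/K$. Hence $\inf g=0$, so $\mathcal D^\star=\sup J$ and $g=\mathrm{Gap}$.

The upper bound in the theorem follows from (10) and $\rho^2\le\frac32\mathcal E/\beta^2$. The lower bound is Theorem 1 with $\varepsilon=0$. Lemma A.2 gives $\mathrm{OPT}\le\sup J\le\mathrm{OPT}+\theta/2$, and hence $|\mathrm{Gap}-\mathrm{Reg}|\le\theta$.

*The tight case.* Let $\pi^\circ$ be a tight maximizer of $J$. For $t\le T+1$, let $\Delta_t$ be its booked consumption minus that of $\pi$. For $t\le T$, (6) gives
$$
\tilde v_t(p^\circ_t)-\tilde v_t(p_t)=p_t\cdot\Delta_t-G_t(p_t,p_t^\circ)\le p_t\cdot\Delta_t-\frac{|\Delta_t|^2}{2\Lambda}.
$$
Tightness gives $U(b_{T+1})=-\frac{\beta\kappa}2|p_{T+1}|^2$, likewise for $\pi^\circ$, and $\Delta_{T+1}=-\beta(p^\circ_{T+1}-p_{T+1})$. Therefore
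$$
U(b^\circ_{T+1})-U(b_{T+1})=\kappa\Big[p_{T+1}\cdot\Delta_{T+1}-\frac{|\Delta_{T+1}|^2}{2\beta}\Big].
$$
Both logs balance, so $\sum_{t\le T+1}w_t\Delta_t=0$. Since $N$ is a martingale, $\mathbb E\sum_{t\le T+1}w_tN_t\cdot\Delta_t=0$. Using $\beta\le\Lambda$ and Lemma A.3,
$$
\mathrm{Gap}(\pi)\le\mathbb E\sum_{t=1}^{T+1}w_t\Big[(p_t-N_t)\cdot\Delta_t-\frac{|\Delta_t|^2}{2\Lambda}\Big]\le\frac\Lambda2\rho^2 .
$$
Thus $\mathrm{Gap}(\pi)\le K\cdot\frac\beta2\rho^2$ with $K=\Lambda/\beta$, and we conclude as before. ∎

### A.4 Proof of Theorem 3 (Convergence)

Write $g_n=g(\pi_n)$. By Lemma A.2, $\mathrm{Reg}(\pi_n)\le g_n+\theta/2$.

*(a)* For either value of $K$ we have $g\le K\cdot\frac\beta2\rho^2$. With (9), this gives
$$
g_{n+1}\le\Big(1-\frac1K\Big)g_n+\frac{\Lambda}{\beta^2}\varepsilon.
$$
Lemma A.2 and (6) give $g_0\le\Lambda dQ^2/2$. Iterating proves the claim.

For the remark on inexact truthfulness, apply the same argument to the effective prices. Since $\nu=0$, the ledger and the closing entry are unchanged. Logging the posted prices shifts the target (2) by at most $\beta s$, and execution shifts the price by at most $s$. So (7) becomes $|p'_t-q_t|\le|e_t|/\beta+2s$, and nothing else changes.

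*(b)* With $\nu=\beta$ we have $G_t(q,p)\ge\frac\beta2|q-p|^2$. The ranges of $z_t$ and $\tilde x_t$ on $P$ have diameter at most $\Gamma$. Hence $|\xi_t|\le2\Gamma$ by (8), and $G_t(q,p)\le\Gamma|q-p|$ by (5). Lemma A.1 and (7), with $W_{t+1}\ge1$, give
$$
J(\pi_{n+1})-J(\pi_n)\ge\frac\beta2\rho_n^2-\zeta .
$$
Lemmas A.2 and A.3 give $g_n^2\le2\Gamma^2\rho_n^2$. With $c=\beta/(4\Gamma^2)$, it follows that
$$
g_{n+1}\le g_n-cg_n^2+\zeta .
$$
Put $s=\sqrt{\zeta/c}$ and $f_n=(g_n-s-\zeta)^+$. If $g_n\le s$, then $g_{n+1}\le s+\zeta$. If $g_n\ge s$, then $g_{n+1}\le g_n$. So $f_n=0$ implies $f_{n+1}=0$.

If $f_{n+1}>0$, then $f_n>0$ and $g_n^2-s^2\ge f_n^2$. Thus $f_{n+1}\le f_n-cf_n^2$, which implies $1/f_{n+1}\ge1/f_n+c$. Hence $f_n\le1/(cn)$. Adding $s+\zeta$ and $\theta/2=\beta dQ^2$ gives the stated bound. ∎

### A.5 Two auxiliary claims

**Lipschitz curves satisfy (A1).** Drop the index $t$. By (S1), $V(r)-rC(r)$ is convex in $r$ with subgradient $-C(r)$. So $C$ is nonincreasing, and
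$$
H(r,r'):=[V(r)-rC(r)]-[V(r')-rC(r')]=\int_{r'}^r\big(C(r')-C(u)\big)\,du .
$$
Every nonincreasing $L_0$-Lipschitz function $f$ satisfies
$$
\int_{r'}^r\big(f(r')-f(u)\big)\,du\ge\frac{(f(r)-f(r'))^2}{2L_0}.\tag{11}
$$
Indeed, the area on the left contains a triangle of height $|f(r)-f(r')|$ and slope $L_0$.

In case 2 we have $G=H$. The function $z(u)=C(u)+\beta u$ is nonincreasing and $L_0$-Lipschitz on $[0,Q]$, and (11) with $f=z$ is exactly (A1).

In case 1 we have $z=x$. Let $\Delta C$ and $\Delta V$ be the differences between the outcomes at $q$ and at $p$, and let $\mu$ be the second coordinate of $q$, or zero if $d=1$. By (11),
$$
G(q,p)-\frac\beta2|q-p|^2=(1+\tau\mu)\,H\big(r(q),r(p)\big)\ge\frac{(\Delta C)^2}{2L_0}.
$$
Applying (S1) at both thresholds shows that $\Delta V=u\,\Delta C$ for some $u$ between them. Since $0\le\tau u\le1+\tau Q$,
$$
|x(q)-x(p)|^2\le\big(1+(1-\tau u)^2\big)(\Delta C)^2\le(2+\tau^2Q^2)(\Delta C)^2.
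$$
This proves (A1).

**Forecasting from the previous tick.** Let $Y_t=\mathbb E_t\sum_{k=1}^{T+1}w_kp_k$. The ledger $b_t$ and the earlier prices are $\mathcal F_{t-1}$-measurable, so (2) gives
$$
a^\pi_t-\mathbb E_{t-1}a^\pi_t=\frac{\beta\,(Y_t-Y_{t-1})}{W_t}.
$$
Each coordinate of $Y_T$ lies in $[0,2Q]$. Orthogonality of martingale increments then gives $\sum_t\mathbb E|Y_t-Y_{t-1}|^2\le dQ^2$. Since $W_t\ge\kappa$, the best $\mathcal F_{t-1}$-measurable forecast has excess loss at most $\beta^2dQ^2w_{\max}/\kappa^2$.
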